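# The size of semidefinite relaxations for cones of quadratic forms

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a pointed polyhedral cone $P$ of dimension $n$, write $\mathcal C=\operatorname{cone}\{xx^T:x\in P\}$. We ask how large a semidefinite relaxation, chosen independently of the objective, must be in order to approximate a compact base of $\mathcal C$ within distance $\epsilon$. For every fixed $P$ with $n\ge 6$ and all sufficiently small $\epsilon$, we prove that the least size lies between $\log(1/\epsilon)^{n/1000}$ and $O(\log(1/\epsilon)^{n-1})$. The main result is the lower bound, which allows arbitrary auxiliary variables and arbitrary real coefficients. It applies to completely positive matrices of order at least six and to box-constrained quadratic programs in at least five variables. In particular, these problems have no semidefinite relaxations of size $\varphi(n)\log(1/\epsilon)^{O(1)}$, for any function $\varphi$. For $n=5$ we obtain only a weaker lower bound, a power of $\log\log(1/\epsilon)$.

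**Keywords:** Quadratic form, Completely positive matrix, Semidefinite programming, Extension complexity, Lower bound

**Mathematics Subject Classification:** 90C20, 90C22, 90C26

## 1 Introduction

Fix a pointed, full-dimensional polyhedral cone $P\subseteq\mathbb R^n$ and a vector $g$ with $\langle g,x\rangle>0$ on $P\setminus\{0\}$. The slice $\hat P:=\{x\in P:\langle g,x\rangle=1\}$ is a polytope, and a quadratic program over it can be written

$$\nu_*(Q):=\min\{\langle x,Qx\rangle:x\in\hat P\}=\min\{\langle Q,X\rangle:X\in\hat{\mathcal C}\}.\tag{1}$$

Here $\hat{\mathcal C}:=\operatorname{conv}\{xx^T:x\in\hat P\}$ is a base of the cone $\mathcal C(P):=\operatorname{cone}\{xx^T:x\in P\}$. The two standard examples are the nonnegative orthant, which gives the completely positive matrices, and the homogenization of the box $[0,1]^{n-1}$.

For $n\le4$, the cone $\mathcal C(P)$ has an exact semidefinite description [2, 22]. Burer and Dong [8] went one dimension further by relating $\mathcal C(P)$ to the boundary of $P$. They obtained separation algorithms for both examples when $n=5$, and hierarchies of semidefinite relaxations for every $n$. We study how accurate a relaxation of a given size can be, however it is constructed.

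A convex set has *size* at most $m$ if it is an affine image of an affine slice of the cone of $m\times m$ positive semidefinite matrices. Several semidefinite constraints thus count as the sum of their orders, and a linear inequality has order one. An *$\epsilon$-relaxation* is a convex set $\mathcal R\supseteq\hat{\mathcal C}$ whose points all lie within distance $\epsilon$ of $\hat{\mathcal C}$. Equivalently, replacing $\hat{\mathcal C}$ by $\mathcal R$ in (1) lowers the value by at most $\epsilon\|Q\|$ for every $Q$. Let $\sigma(P,\epsilon)$ be the least size of an $\epsilon$-relaxation, and put

$$L:=\log(1/\epsilon),\qquad \kappa_n:=\max\Big\{\frac13,\ \Big\lfloor\frac{n-84}{224}\Big\rfloor\Big\}.$$

**Theorem 1.** *Suppose $n\ge6$. There are $c,C>0$, depending on $P$ and $g$, such that for all sufficiently small $\epsilon$,*

$$c\,(L/\log L)^{\kappa_n}\ \le\ \sigma(P,\epsilon)\ \le\ C\,L^{n-1}.$$

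Since $\kappa_n>n/1000$, the least size is $\log(1/\epsilon)^{\Theta(n)}$. We have not optimized the numerical constants. The theorem concerns one relaxation serving all objectives. It does not restrict methods, such as the separation algorithm of [8], whose constraints depend on the input.

The closest earlier result is due to Bodirsky, Kummer and Thom [6], who proved that the copositive cone of order $n\ge5$ has no exact semidefinite description. Their theorem gives no rate. The quantitative bounds of Lee, Raghavendra and Steurer [20] and their recent successors [14, 15, 19] grow with the dimension, but stay bounded when the dimension is fixed and $\epsilon\to0$. To our knowledge, no lower bound with an explicit dependence on $\epsilon$ was known for $\mathcal C(P)$ in fixed dimension.

Ben-Tal and Nemirovski [4] approximate the second-order cone by linear programs of size $O(n\log(1/\epsilon))$. One could hope for a semidefinite analogue for $\mathcal C(P)$ at the price of a large factor depending on $n$, because quadratic programs over a simplex or box can be solved in time $2^{O(n)}$ times a polynomial in the bit length. Theorem 1 rules this out.

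The obstruction lies near the boundary of $P$, where about $L$ different scales are visible at accuracy $\epsilon$. We rescale pairs of coordinate blocks reciprocally, using an integer $j$ for the point and an integer $i$ for the quadratic form. Which block dominates then depends on whether $j>i$. The matrix of values of the forms has bounded rank, but derivatives of any semidefinite factorization of it reveal these comparisons, whose rank is large.

Section 2 proves the upper bound and reduces the lower bound to a statement about factorizations over the orthant. Section 3 proves the lower bound, first in dimension six and then with an exponent proportional to $n$. Sections 4 and 5 treat completely positive matrices and the box, including the weaker result for $n=5$. Section 6 lists open questions.

### 1.1 Notation and terminology

Matrices carry the trace inner product and the Frobenius norm $\|\cdot\|$, and $\|\cdot\|_2$ is the spectral norm. The all-ones vector is $e$, the unit vectors are $e_a$, and $[N]:=\{1,\dots,N\}$. The dual of $\mathcal C(P)$ is $\mathcal C(P)^*$. The absolutely convex hull of a set $S$ is $\operatorname{conv}(S\cup-S\cup\{0\})$.

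Constants, including those in $O(\cdot)$, may depend on $P$, $g$ and fixed dimensions. They never depend on $m$, $N$ or $\epsilon$. In a matrix equation, $O(\eta)$ is a matrix of norm $O(\eta)$.

## 2 Properties of Semidefinite Relaxations

The upper bound combines two familiar tools: covers by inscribed ellipsoids, as in [1], and the exact description of quadratic forms over an ellipsoid [30]. Ellipsoid covers were used to approximate cones of quadratic functions in [21].

**Proposition 1.** *For $n\ge2$, $\sigma(P,\epsilon)=O(L^{n-1})$.*

*Proof.* The second-order cone $E:=\{x:\langle e,x\rangle\ge\sqrt{n-1}\,\|x\|\}$ lies in $\mathbb R^n_+$ and has $e$ in its interior. Choose $\beta>1$ with $[1,\beta]^n\subseteq E$. Given $0<\delta<1/2$, the cones

$$\operatorname{Diag}(1,\beta^{h_2},\dots,\beta^{h_n})\,E,\qquad h_\nu\in\mathbb Z,\quad |h_\nu|\le1+\log_\beta(1/\delta),$$

cover all $x\ge0$ with $\min_\nu x_\nu\ge\delta\max_\nu x_\nu$. Triangulate $P$ into simplicial cones and map this family linearly into each. We obtain $O(\log(1/\delta)^{n-1})$ cones $E_h\subseteq P$ such that every point of $\hat P$ is within $O(\delta)$ of some $E_h\cap\hat P$.

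For every symmetric $J$, one has $\operatorname{cone}\{xx^T:\langle x,Jx\rangle\ge0\}=\{X\succeq0:\langle J,X\rangle\ge0\}$ by [30]. Thus each $\mathcal C(E_h)$ has size at most $n+1$. The slice of $\sum_h\mathcal C(E_h)$ by $\langle gg^T,X\rangle=1$ is contained in $\hat{\mathcal C}$ and is at Hausdorff distance $O(\delta)$ from it. Dilate this slice by a factor $1+C\delta$ about a fixed relative interior point of $\hat{\mathcal C}$. For $C$ large enough, comparison of support functions shows that the result contains $\hat{\mathcal C}$. It is an $O(\delta)$-relaxation. □

For the lower bound we use the correspondence between lifts and factorizations [16]. Let $\mathcal X$ and $\mathcal Q$ consist of the matrices of norm at most one in $\mathcal C(\mathbb R^n_+)$ and $\mathcal C(\mathbb R^n_+)^*$, respectively. An *$(m,\epsilon)$-factorization in dimension $n$* is a pair of maps $A,B$, with positive semidefinite values of a common order at most $m$, such that

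$$\langle B(Q),A(X)\rangle=\langle Q,X\rangle+\epsilon\qquad(Q\in\mathcal Q,\ X\in\mathcal X).\tag{2}$$

Padding $Q$ and $X$ with zeros gives such a factorization in every smaller dimension.

**Proposition 2.** *If $\sigma(P,\epsilon)\le m$ and $\epsilon\le1$, there is an $(m+2,O(\epsilon^{1/(2n-1)}))$-factorization in dimension $n$.*

*Proof.* Take a complete flag of faces $\{0\}=F_0\subset F_1\subset\dots\subset F_n=P$, and use vectors $r_k\in F_k\setminus F_{k-1}$ as a basis. This changes $\epsilon$ by a constant factor and gives $\mathbb R^n_+\subseteq P$. On $F_k=P\cap\{x_{k+1}=\dots=x_n=0\}$ we have $x_k\ge0$. By Farkas' lemma,

$$x_k\ge-C\sum_{l>k}|x_l|\qquad(x\in P).$$

Put $\delta:=\epsilon^{1/(2n-1)}$ and $T:=\operatorname{Diag}(1,\delta,\dots,\delta^{n-1})$. If $Ty\in P$, then $y$ is within $O(\delta\|y\|)$ of the orthant. Hence there is $C_1$ such that

$$Q':=T^{-1}(Q+C_1\delta I)T^{-1}\in\mathcal C(P)^*\qquad(Q\in\mathcal Q).$$

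Since $\epsilon\|Q'\|=O(\delta)$, there is $C_2$ such that $\langle Q',\cdot\rangle+C_2\delta\ge0$ on the relaxation $\mathcal R$.

Write $\mathcal R=\{\pi(Y):Y\in\mathcal L,\ Y\succeq0\}$ with $\pi$ and $\mathcal L$ affine. After passing to a face of the semidefinite cone, we may assume that $\mathcal L$ contains a positive definite matrix. Strong duality then gives $B(Q)\succeq0$, of order at most $m+1$, with

$$\langle B(Q),Y\oplus1\rangle=\langle Q',\pi(Y)\rangle+C_2\delta\qquad(Y\in\mathcal L).$$

For $X\in\mathcal X$, write $TXT=\lambda\pi(Y)$ with $0\le\lambda=O(1)$ and $0\preceq Y\in\mathcal L$. Set $A(X):=\lambda(Y\oplus1)$. Then

$$\langle B(Q),A(X)\rangle=\langle Q,X\rangle+C_1\delta\operatorname{tr}X+C_2\delta\lambda.$$

The error is $O(\delta)$ and depends only on $X$. One more diagonal entry, equal to $1$ in $B(Q)$, raises it to a constant. □

Call a factorization *regular* if $A$ and $B$ are positive definite and real analytic on neighborhoods of their domains, and $A(X)$ is the unique positive definite solution of

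$$A-A_0(X)\in\mathcal V,\qquad A^{-1}-I\in\mathcal V^\perp\tag{3}$$

for some affine map $A_0$ and some subspace $\mathcal V$ of the symmetric matrices.

**Lemma 1.** *If an $(m,\epsilon)$-factorization exists and $0<\epsilon\le1/2$, then a regular $(m+2,O(\epsilon))$-factorization exists in the same dimension.*

*Proof.* Fix interior points $X^0\in\mathcal X$ and $Q^0\in\mathcal Q$. The set $\mathcal X':=\{X:X/2+\epsilon X^0\in\operatorname{int}\mathcal X\}$ is a bounded, open, convex neighborhood of $\mathcal X$. Define $\mathcal Q'$ likewise. On these sets,

$$4\langle B(Q/2+\epsilon Q^0),A(X/2+\epsilon X^0)\rangle=\langle Q,X\rangle+\epsilon_1(X)+\epsilon_2(Q),$$

with $\epsilon_1,\epsilon_2=O(\epsilon)$. Two more diagonal entries make the error a constant $\epsilon'=O(\epsilon)$. We now have a factorization on $\mathcal Q'\times\mathcal X'$.

Compress both factors to the range of a convex combination of values of $A$ having maximum rank. Then do the same with $B$. Inner products are unchanged, and each factor now has a positive definite convex combination.

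The symmetric matrices $A$ satisfying $\langle B(Q),A\rangle=\langle Q,X\rangle+\epsilon'$ for all $Q\in\mathcal Q'$ form an affine space $A_0(X)+\mathcal V$. Because $\mathcal X'$ is open and convex, this space contains a positive definite matrix for every $X\in\mathcal X'$. Redefine $A(X)$ as the maximizer of $\log\det A-\operatorname{tr}A$ over its positive definite members. The optimality conditions are (3). The Hessian is negative definite, so $A$ is analytic by the implicit function theorem. Finally, keep the new $A$ and redefine $B$ in the same way. □

We will apply regular factorizations after a change of scale. Let $\Gamma\subseteq\mathbb R^n$ be a fixed simplicial cone and let $\varrho\ge1$. Identify $\Gamma$ linearly with the orthant, scale the arguments into $\mathcal X$ and $\mathcal Q$, and multiply $B$ by a scalar. This gives positive definite matrices $A(x)$ and $B(q)$ with

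$$\langle B(q),A(x)\rangle=q(x)+\epsilon_0,\qquad 0\le\epsilon_0=O(\varrho^4\epsilon).\tag{4}$$

Here $x\in\Gamma$ has norm at most $\varrho$, and $q$ is any quadratic form that is nonnegative on $\Gamma$ and has coefficients bounded by $\varrho^2$. The number $\epsilon_0$ is independent of $x$ and $q$.

We also use the classical maximum-determinant normalization. The *center* of a compact family of positive definite matrices is the matrix of largest determinant in its convex hull. It is unique, and therefore varies continuously with the family.

**Lemma 2.** *If $H$ is the center of a family of order at most $m$, then every member $A$ satisfies $\operatorname{tr}(H^{-1}A)\le m$.*

*Proof.* The derivative of $\log\det((1-t)H+tA)$ at $t=0$ is nonpositive. □

## 3 Interpolation and Lower Bounds

Section 3.1 proves an interpolation lemma, which Section 3.2 applies in dimension six. Sections 3.3–3.5 use it again to obtain an exponent that grows with $n$.

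Two ideas come from work on exact representations. Diagonal scalings of a copositive matrix are the source of difficulty in [6, 13], and local expansions of a factorization at a generic point underlie Scheiderer's obstruction [29].

### 3.1 An interpolation lemma

For $i,j\in[N]^k$, define

$$z_\nu(i,j):=\begin{cases}1&j_\nu>i_\nu,\\0&j_\nu\le i_\nu,\end{cases}\qquad s(i,j):=\sum_{\nu=1}^kz_\nu(i,j).$$

We regard functions of $(i,j)$ as matrices.

**Lemma 3.** *(i) Suppose $G(i,j)=\langle u_i(s(i,j)),v_j\rangle$, where $v_j\in\mathbb R^D$ and each $u_i$ is an $\mathbb R^D$-valued polynomial of degree at most $\ell$. Then $\operatorname{rank}G\le2^kDN^\ell$. The same holds with the roles of $i$ and $j$ exchanged.*

*(ii) If a matrix agrees with at least half of the columns of $\prod_\nu(1-z_\nu)$, up to entrywise error less than $(2N)^{-k}$, then its rank is at least $N^k/2$.*

*Proof.* For (i), expand $u_i(s)$ in products of at most $\ell$ distinct $z_\nu$. There are at most $2^k$ such products, each of rank at most $N^\ell$, and rank is submultiplicative under entrywise products.

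For (ii), the matrix $\prod_\nu(1-z_\nu)$ is the $k$-th Kronecker power of the triangular all-ones matrix, whose inverse has spectral norm at most $2$. Its singular values are therefore at least $2^{-k}$, and the error has spectral norm less than $2^{-k}$. □

The next lemma says that a family of small matrices can be interpolated across the level sets of $s(i,\cdot)$ by a polynomial of low degree. Turning a dual polynomial into a rank bound is an idea from the lifting theorems of Pitassi and Robere [28] and de Rezende et al. [12].

**Lemma 4.** *Let $1\le d\le k$, $0<\theta\le1$ and $\Lambda:=2N^{2k}/\theta$. Let $U_j$, $j\in[N]^k$, be square matrices of a common order at most $m$, where $m\le2^{-k-2}N^d$. Let $\mathcal U$ be the absolutely convex hull of all their columns, and let $\mathcal U_s(i)$ be the corresponding hull for those $U_j$ with $s(i,j)=s$.*

*For at least half of all $i\in[N]^k$, there is a matrix polynomial $\Pi$ of degree less than $d$ such that:*

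*(a) the columns of $\Pi(0)-U_i$ lie in $\theta\,\mathcal U$;*

*(b) for $s=1,\dots,k$, the columns of $\Pi(s)$ lie in $\Lambda\,\mathcal U_s(i)+\theta\,\mathcal U$.*

*Proof.* Call $i$ bad if there is no such polynomial. The conditions are columnwise. So for each bad $i$, some column $u_i$ of $U_i$ has the following property: the subspace of tuples $(\pi(0),\dots,\pi(k))$, with $\pi$ a vector polynomial of degree less than $d$, misses the compact convex set

$$(u_i+\theta\,\mathcal U)\times\prod_{s=1}^k\big(\Lambda\,\mathcal U_s(i)+\theta\,\mathcal U\big).$$

Strict separation gives a tuple $(g_0,\dots,g_k)$ orthogonal to the subspace, which we scale so that

$$1=\langle g_0,u_i\rangle>\theta\sum_{s=0}^k\max_{u\in\mathcal U}\langle g_s,u\rangle+\Lambda\sum_{s=1}^k\max_{u\in\mathcal U_s(i)}\langle g_s,u\rangle.\tag{5}$$

Orthogonality means that $g_s=(-1)^s\binom ks h_i(s)$ for a vector polynomial $h_i$ of degree at most $k-d$. Indeed, $k$-th differences annihilate polynomials of degree less than $k$, and the dimensions agree.

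Suppose there are $\mu>0$ bad indices. On them, define $G(i,j):=\langle h_i(s(i,j)),u_j\rangle$. By (5), the diagonal entries equal $1$, all entries have absolute value at most $1/\theta$, and those with $s(i,j)\ge1$ have absolute value at most $1/\Lambda$.

Replace the last group of entries by zero to obtain $G_0$. In lexicographic order, $G_0$ is triangular with unit diagonal. Moreover, $\|G_0\|_2\le\mu/\theta$ and $\|G-G_0\|_2\le\mu/\Lambda$. If $\operatorname{rank}G\le\mu/2$, then at least half of the singular values of $G_0$ are at most $\mu/\Lambda$, and

$$1=\det G_0\le\big(\mu^2/(\Lambda\theta)\big)^{\mu/2}<1.$$

So $\operatorname{rank}G>\mu/2$, and Lemma 3(i) gives $\mu<2^{k+1}mN^{k-d}\le N^k/2$. □

To estimate the error terms, note that if $E$ has at most $m$ columns, all in $\mathcal U$, then

$$\|VE\|\le\sqrt m\,\max_j\|VU_j\|\tag{6}$$

for every $V$. The same holds for $\mathcal U_s(i)$, with the maximum restricted to $s(i,j)=s$.

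### 3.2 A lower bound in dimension six

We first bound the second derivative of a regular factor at most points of a segment.

**Lemma 5.** *Let $A$ be as in (4), of order at most $m$. Let $x(t)$, $|t|\le1$, be an affinely parametrized segment in its domain. Put $U(t):=A(x(t))^{1/2}$, and let $H$ be the center of the family $A(x(t))$. For every $K>0$, the set of $t$ with $\|H^{-1/2}U''(t)\|>K$ has measure at most $2^{O(m^2)}K^{-1/2}$.*

*Proof.* Let $\phi(t)$ be an entry of $H^{-1/2}U(t)$. By Lemma 2, $|\phi|\le\sqrt m$. Conditions (3) become

$$U^2-A_0(X(t))\in\mathcal V,\qquad S-I\in\mathcal V^\perp,\qquad SU^2=I,$$

where $X(t)$ is quadratic in $t$. Adjoin the first two formal derivatives of these equations and one of the equations $\phi''=\pm K/m$. This is a system of degree at most three in $t$ and the symmetric matrices $U,U',U'',S,S',S''$.

By Milnor's theorem [23], the real solution set of a system of degree at most three in $v$ unknowns has at most $3\cdot5^{v-1}$ connected components. Here that is $2^{O(m^2)}$. On each component $U$ is invertible and hence has constant signature.

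When $U\succ0$ and $|t|\le1$, the unknowns equal the actual matrices and their derivatives. For $U$ and $S$ this follows from uniqueness in (3). For the derivatives, a solution of the homogeneous linearized system has $\dot A:=\dot UU+U\dot U\in\mathcal V$ and $S\dot AS\in\mathcal V^\perp$, so $\dot A=0$ and $\dot U=0$.

Projecting the components with $U\succ0$ shows that $\{t:|\phi''(t)|=K/m\}$ is a union of $2^{O(m^2)}$ intervals. Hence so is $\{t:|\phi''(t)|>K/m\}$. If an interval of the latter set has length $\ell$, a second difference gives $(K/m)\ell^2/4\le4\sqrt m$. Sum over the intervals and the entries. □

**Theorem 2.** *A regular $(m,\epsilon)$-factorization in dimension six, with $m\ge2$, satisfies $\log(1/\epsilon)=O(m^3\log m)$.*

*Proof.* Since $m$ is only an upper bound on the order, we may assume that it is large. For a sufficiently large constant $C_1$, set

$$N:=8m,\quad N':=4m^2,\quad\beta:=m^{10},\quad K:=2^{C_1m^2},\quad R:=K\beta^{2N'+2}.$$

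Use the simplicial cone

$$\Gamma:=\{(\lambda_+,\xi_+,\lambda_-,\xi_-,x_1,x_2):|\xi_\pm|\le\lambda_\pm,\ x_1,x_2\ge0\},$$

and take $\varrho$ in (4) to be a large constant times $R^{2N+1}$. Since $\log\varrho=O(m^3\log m)$, it suffices to derive a contradiction from $\epsilon_0\le1$.

*The points and forms.* For $j\in[N]$, $l\in[N']$ and $t=(t_+,t_-)\in[-1,1]^2$, let

$$x_{j,l}(t):=(R^{2j},\,R^{2j}t_+,\,R^{-2j},\,R^{-2j}t_-,\,\beta^{2l},\,\beta^{-2l}),\qquad U_{j,l}(t):=A(x_{j,l}(t))^{1/2}.$$

By Lemma 5, Fubini's theorem and a union bound, there is $\tau\in(-1,1)^2$ such that

$$\|H^{-1/2}\partial_\pm^2U_{j,l}(\tau)\|\le K\tag{7}$$

for all $j,l$ and both signs. In each case $H$ is the center along the corresponding coordinate segment through $\tau$.

For $i\in[N]$ and $h\in[N']$, define linear forms

$$\alpha_\pm:=R^{\mp(2i+1)}(\xi_\pm-\tau_\pm\lambda_\pm),\qquad y_\pm:=\beta^{-(2h+1)}x_1\pm\beta^{2h+1}x_2,$$

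and put

$$q_{i,h}:=y_+^2+2\alpha_+y_++2\alpha_-y_-+\alpha_+^2+\alpha_-^2+8\lambda_+\lambda_-.$$

On $\Gamma$ we have $|y_-|\le y_+$ and $|\alpha_+\alpha_-|\le4\lambda_+\lambda_-$. Hence $q_{i,h}\ge(y_+-|\alpha_+|-|\alpha_-|)^2\ge0$.

At $x_{j,l}(t)$ we have $\lambda_+\lambda_-=1$ and $\alpha_\pm=\gamma_\pm(t_\pm-\tau_\pm)$, where $\gamma_\pm:=R^{\pm(2(j-i)-1)}$. The value $y:=y_+$ depends only on $(h,l)$, and

$$\beta\le y\le\beta^{2N'},\qquad y_-/y=\varsigma+O(\beta^{-2}),$$

where $\varsigma=1$ if $l>h$ and $\varsigma=-1$ otherwise.

*The derivatives.* Put $V:=B(q_{i,h})^{1/2}$ and $W(t):=VU_{j,l}(t)$. By (4), $\|W(t)\|^2=q_{i,h}(x_{j,l}(t))+\epsilon_0$. At $t=\tau$, this gives

$$\|W\|^2=y^2+O(1),\qquad\langle W,\partial_\pm W\rangle=\gamma_\pm y_\pm,\qquad\|\partial_\pm W\|^2=\gamma_\pm^2-\langle W,\partial_\pm^2W\rangle.$$

Take the sign for which $\gamma_\pm\ge R$. The center $H$ in (7) is a convex combination of values of $A$ on the segment, so $\|VH^{1/2}\|^2=O(\gamma_\pm^2)$. Therefore $\|\partial_\pm^2W\|=O(K\gamma_\pm)$, and

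$$\|\partial_\pm W/\gamma_\pm\|^2=1+O(Ky/R)=1+O(\beta^{-2}).$$

Expanding squared distances now yields

$$\frac{\partial_+W}{\gamma_+}=\frac Wy+O(\beta^{-1})\quad(j>i),\qquad\quad\frac{\partial_-W}{\gamma_-}=\varsigma\,\frac Wy+O(\beta^{-1})\quad(j\le i).\tag{8}$$

*The rank bound.* From now on everything is evaluated at $\tau$. For each $l$, apply Lemma 4 to $(U_{j,l})_j$ with $k=d=1$ and $\theta=m^{-3}$, so that $\Lambda=128m^5$. By averaging, one index $i$ works for at least half of all $l$. Fix it. For these $l$,

$$U_{i,l}=\sum_{j>i}U_{j,l}M_{j,l}+E_l,\qquad\sum_{j>i}\|M_{j,l}\|\le m\Lambda,$$

and (6) gives $\|VE_l\|=O(\theta\sqrt m\,y)$ for every $h$. The matrices

$$Z_l:=\sum_{j>i}R^{1-2(j-i)}(\partial_+U_{j,l})M_{j,l},\qquad Z_l':=R^{-1}\partial_-U_{i,l}$$

do not depend on $h$. By (8),

$$VZ_l=VU_{i,l}/y+O(m^{-5/2}),\qquad VZ_l'=\varsigma\,VU_{i,l}/y+O(\beta^{-1}).$$

Taking the inner product, we obtain

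$$\operatorname{tr}\big(B(q_{i,h})Z_l'Z_l^T\big)=\varsigma+O(m^{-5/2}).$$

As a matrix in $(h,l)$, the left side has rank at most $m^2$. But $(1-\varsigma)/2$ is the triangular all-ones matrix of order $N'$. For large $m$, Lemma 3(ii) therefore gives $m^2+1\ge N'/2=2m^2$, a contradiction. □

### 3.3 A matrix with no small factorization

For the rest of Section 3, fix an integer $d\ge2$ and put

$$k:=4d-3,\qquad f(s):=(k-s)(2k+1-2s).$$

The polynomial $f$ is nonnegative at the integers but has a simple zero at $k$. It is a variant of the knapsack polynomials of [17, 20]. Blekherman, Gouveia and Pfeiffer [5] used zeros of odd order to exclude sums of squares of low degree on the hypercube. Lemma 4 lets us carry that idea over to matrices of comparisons.

**Proposition 3.** *There is $c>0$ such that the following holds for all large $N$. If positive semidefinite matrices $B_i,A_j$ of order $m$ satisfy*

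$$|\langle B_i,A_j\rangle-f(s(i,j))|\le N^{-12k}\qquad(i,j\in[N]^{2k-1}),$$

*then $m\ge cN^d$.*

*Proof.* We may assume $m\le2^{-k-2}N^d$. Write the indices as $(i,i')$ and $(j,j')$, with $i,j\in[N]^k$ and $i',j'\in[N]^{k-1}$. For each $j'$, apply Lemma 4 to $U_j:=A_{(j,j')}^{1/2}$ with $\theta=N^{-2k}$ and $\Lambda=2N^{4k}$. Fix an $i$ that works for at least half of all $j'$, and let $\Pi_{j'}$ be the resulting polynomials.

For such a $j'$ and any $i'$, put

$$V:=B_{(i,i')}^{1/2},\qquad t:=k-s(i',j')\in\{1,\dots,k\}.$$

We have $\|VU_j\|=O(1)$ for all $j$. If $s(i,j)=t$, then $\|VU_j\|\le N^{-6k}$, since $f(k)=0$. Using (6) and $f(k-t)=t(2t+1)$, we get

$$\|V\Pi_{j'}(t)\|=O(N^{-k}),\qquad\|V\Pi_{j'}(0)\|^2=t(2t+1)+O(N^{-k}).$$

The divided difference $\Delta_{j'}(t):=(\Pi_{j'}(0)-\Pi_{j'}(t))/t$ is a matrix polynomial of degree at most $d-2$. It satisfies

$$G(i',j'):=\big\langle B_{(i,i')},\,\Delta_{j'}(t)\Delta_{j'}(t)^T\big\rangle=2+\frac1t+O(N^{-k}).$$

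By Lemma 3(i), $\operatorname{rank}G=O(m^2N^{2d-4})$.

On the other hand, $t=1+\sum_{\nu=1}^{k-1}(1-z_\nu)$ with $z_\nu=z_\nu(i',j')$, so

$$\frac1t=\int_0^1\prod_{\nu=1}^{k-1}\big(1-\xi(1-z_\nu)\big)\,d\xi.$$

Expand the product. The coefficient of $\prod_\nu(1-z_\nu)$ is $(-1)^{k-1}/k$. Every other term involves at most $k-2$ coordinates and has rank at most $N^{k-2}$. Subtracting those terms and the constant $2$ from $G$, and applying Lemma 3(ii) with $k-1$ coordinates, gives

$$N^{k-1}/2=O(m^2N^{2d-4}+N^{k-2}).$$

Since $k-1=4d-4$, it follows that $m\ge cN^d$ for large $N$. □

### 3.4 Differentiating an averaged factorization

Lemma 5 loses a factor exponential in $m$, so it is of no use once $m$ exceeds $\log(1/\epsilon)$. We replace it by averaging over random hyperplanes, which loses only a polynomial factor. The next lemma is a form of the classical smoothing estimate for the Radon transform [25].

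**Lemma 6.** *Let $F$ be a continuous matrix-valued function on $[-7,7]\times[0,1]^6$ with $\|F\|\le m$. For $w\in[0,1]^6$, define*

$$\Phi_w(t):=\int_{[0,1]^6}F(t-\langle u,w\rangle,u)\,du\qquad(|t|\le1).$$

*For every $K>0$ and all $w$ outside a set of measure $O(m^2/K^2)$, the function $\Phi_w$ is $C^2$ and $\|\Phi_w''(t)-\Phi_w''(0)\|\le K|t|^{1/2}$.*

*Proof.* Extend $F$ by zero, so that $\Phi_w$ is defined on $\mathbb R$. Its Fourier transform is $\widehat\Phi_w(\omega)=\widehat F(\omega,\omega w)$. Substituting $v=\omega w$ and using Plancherel's theorem gives

$$\int_{[0,1]^6}\int_{\mathbb R}|\omega|^6\|\widehat\Phi_w(\omega)\|^2\,d\omega\,dw\le\int_{\mathbb R^7}\|\widehat F\|^2=O(m^2).$$

By Markov's inequality, outside a set of the stated measure the weak third derivative of $\Phi_w$ has $L^2$ norm at most $K$. Then $\Phi_w$ agrees almost everywhere with a $C^2$ function, which satisfies the required bound by Cauchy–Schwarz. Continuity gives agreement throughout $[-1,1]$. □

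The next lemma supplies a substitute for the derivative of a square root.

**Lemma 7.** *Let $A(t)\succ0$ be $C^2$ on $[-1,1]$. Suppose $H\succ0$, $K\ge1$ and*

$$\|H^{-1/2}(A''(t)-A''(0))H^{-1/2}\|\le K|t|^{1/2}.$$

*Let $0<\eta\le1$, $\zeta:=(K/\eta)^4$ and $U:=A(0)^{1/2}$. There is a square matrix $\dot U$ with*

$$A'(0)=\dot UU+U\dot U^T,\qquad\dot U\dot U^T\preceq\tfrac12A''(0)+\eta H+\zeta A(0).$$

*Proof.* Put $\rho:=(\eta/K)^2$ and $M(t):=A(0)+tA'(0)+t^2(\frac12A''(0)+\eta H)$. Taylor's formula gives $M(t)\succeq A(t)\succ0$ for $|t|\le\rho$. For $|\mu|\ge1$, interpolation at $-\rho,0,\rho$ gives

$$M(\mu\rho)=\tfrac{\mu(\mu+1)}2M(\rho)+\tfrac{\mu(\mu-1)}2M(-\rho)-(\mu^2-1)A(0)\succeq-\mu^2A(0).$$

Thus $M(t)+\zeta t^2A(0)\succeq0$ for all real $t$.

A real symmetric matrix polynomial of degree at most two that is positive semidefinite on $\mathbb R$ equals $(Y+tZ)(Y+tZ)^T$ for some real rectangular $Y,Z$; see [10, Section 7]. In our case $YY^T=U^2$, so $U^{-1}Y$ has orthonormal rows. Take $\dot U:=Z(U^{-1}Y)^T$. Then $\dot UU=ZY^T$ and $\dot U\dot U^T\preceq ZZ^T$, as required. □

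### 3.5 A lower bound in large dimension

Put $r:=2k+1$. The letters $a,b$ will range over the $2r$ pairs $(\nu,\pm)$ with $\nu\in[r]$. Define

$$\psi(\alpha):=\sum_a\alpha_a^2-\frac2{\sqrt{k(k+1)}}\Big(\sum_\nu\alpha_{\nu+}\Big)\Big(\sum_\nu\alpha_{\nu-}\Big)=:\langle\alpha,\Psi\alpha\rangle.$$

The symmetric matrix $\Psi$ has unit diagonal. Part (i) below uses the shifting argument of Motzkin and Straus [24]. The same negative-curvature principle appears in [8, Lemma 3].

**Lemma 8.** *(i) For all $\alpha\in\mathbb R^{2r}$, $\psi(\alpha)+4\sum_\nu|\alpha_{\nu+}\alpha_{\nu-}|\ge0$.*

*(ii) Suppose $z\in\{0,1\}^r$ has $s$ ones, $\alpha_{\nu+}=\sqrt{k+1}\,z_\nu$ and $\alpha_{\nu-}=\sqrt k\,(1-z_\nu)$. Then $\psi(\alpha)=f(s)$.*

*Proof.* In (i), taking absolute values of the coordinates does not increase the expression. So consider a minimizer of $\psi(\alpha)+4\sum_\nu\alpha_{\nu+}\alpha_{\nu-}$ over the standard simplex. This form is strictly concave in each direction $e_{\nu+}-e_{\nu-}$, so the minimizer has $\alpha_{\nu+}\alpha_{\nu-}=0$ for all $\nu$. If $s$ of its coordinates $\alpha_{\nu+}$ are positive, Cauchy–Schwarz bounds the product of the two sums by $\frac12\sqrt{s(r-s)}\,\|\alpha\|^2$. Since $s(r-s)\le k(k+1)$, the minimum is nonnegative.

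In (ii), $\psi(\alpha)=(k+1)s+k(r-s)-2s(r-s)=f(s)$. □

**Theorem 3.** *For each integer $d\ge2$ there is $c>0$ such that, for all sufficiently small $\epsilon>0$, every regular $(m,\epsilon)$-factorization in dimension $224d-140$ has $m\ge c\,(L/\log L)^{d-1}$.*

*Proof.* For a large integer $N$, set

$$K:=N^r,\qquad\eta:=N^{-26k},\qquad\zeta:=(K/\eta)^4,\qquad R:=\zeta/\eta.$$

We use (4) with $\varrho$ a large constant times $R^{2N+1}$. Since $\log\varrho=O(N\log N)$, taking $N:=\lfloor c_0L/\log L\rfloor$ with a small constant $c_0$ ensures $\epsilon_0\le1$. We must show $m\ge cN^{d-1}$, and may assume $m\le N^d$.

*The points and forms.* Let $\Omega:=[-7,7]\times[0,1]^6\times[0,1]^6$, and fix a simplex $\Sigma\subset\mathbb R^{13}$ containing it. For $p=(\xi,u,w)$ and $p'=(\xi',u',w')$, write

$$[p,p']:=\xi+\xi'+\langle u,w'\rangle+\langle u',w\rangle.$$

Let $C_0$ bound the absolute value of this expression on $\Sigma\times\Omega$. The vectors with $2r$ blocks $\lambda_a(1,p_a)$, where $\lambda_a\ge0$ and $p_a\in\Sigma$, form a simplicial cone $\Gamma$ of dimension $28r=224d-140$.

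For $j\in[N]^r$ and $p\in\Omega^{2r}$, let $x_j(p)\in\Gamma$ be given by $\lambda_{\nu\pm}=R^{\pm2j_\nu}$. For $i\in[N]^r$ and $p'\in\Omega^{2r}$, define

$$\alpha_{\nu\pm}:=R^{\mp(2i_\nu+1)}\lambda_{\nu\pm}[p_{\nu\pm},p'_{\nu\pm}],\qquad q_{i,p'}:=\psi(\alpha)+4C_0^2\sum_\nu\lambda_{\nu+}\lambda_{\nu-}.$$

Each $\alpha_a$ is linear in the block $\lambda_a(1,p_a)$. Thus $q_{i,p'}$ is a quadratic form, and it is nonnegative on $\Gamma$ by Lemma 8(i). Equation (4) reads

$$\langle B(q_{i,p'}),A(x_j(p))\rangle=\psi\big((\gamma_a[p_a,p'_a])_a\big)+\mu_0,\qquad\gamma_{\nu\pm}:=R^{\pm(2(j_\nu-i_\nu)-1)},\tag{9}$$

where $\mu_0:=4C_0^2r+\epsilon_0=O(1)$. Call $a$ *active* for $(i,j)$ if $\gamma_a\ge R$. The active indices are $(\nu,+)$ when $z_\nu(i,j)=1$ and $(\nu,-)$ when $z_\nu(i,j)=0$.

*Averaging.* Choose all $w_a,w'_a\in[0,1]^6$ independently and uniformly. For $t,t'\in[-1,1]^{2r}$, substitute

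$$p_a=(t_a-\langle u_a,w_a'\rangle,\ u_a,\ w_a),\qquad p'_a=(t'_a-\langle u'_a,w_a\rangle,\ u'_a,\ w'_a).$$

Let $A_j(t)$ be the average of $A(x_j(p))$ over all $u_a\in[0,1]^6$. Let $B_i(t')$ be the corresponding average of $B(q_{i,p'})$ over the $u'_a$. Since $[p_a,p_a']=t_a+t_a'$,

$$\langle B_i(t'),A_j(t)\rangle=\psi\big((\gamma_a(t_a+t_a'))_a\big)+\mu_0.\tag{10}$$

For each $j$ and $a$, define $F_{j,a}(\xi,u)$ by setting $p_a=(\xi,u,w_a)$ and averaging only over the other blocks, with $t_b=0$ for $b\ne a$. Let $H_{j,a}$ be the center of its values on $[-7,7]\times[0,1]^6$. Neither $F_{j,a}$ nor $H_{j,a}$ depends on $w'_a$, and

$$A_j(te_a)=\int_{[0,1]^6}F_{j,a}(t-\langle u,w'_a\rangle,u)\,du.$$

Condition on all parameters except $w'_a$, and apply Lemma 6 to $H_{j,a}^{-1/2}F_{j,a}H_{j,a}^{-1/2}$, whose norm is at most $m$ by Lemma 2. Except with probability $O(m^2/K^2)$, the curve $A_j(te_a)$ satisfies the hypothesis of Lemma 7 with $H=H_{j,a}$.

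The symmetric argument, using $w_a$, applies to $B_i(te_a)$ and a center $H'_{i,a}$. There are $4rN^r$ curves, and $N^rm^2/K^2\le N^{2d-r}\to0$. So we can fix $w,w'$ for which the hypothesis holds on every curve.

Put $U_j:=A_j(0)^{1/2}$ and $V_i:=B_i(0)^{1/2}$. Lemma 7 gives matrices $\dot U_{j,b}$ and $\dot V_{i,a}$. Suppressing $i,j$ and evaluating at zero, they satisfy

$$\begin{aligned}\partial_bA&=\dot U_bU+U\dot U_b^T,&\quad\dot U_b\dot U_b^T&\preceq\tilde A_b:=\tfrac12\partial_b^2A+\eta H_b+\zeta A,\\\partial_aB&=\dot V_aV+V\dot V_a^T,&\quad\dot V_a\dot V_a^T&\preceq\tilde B_a:=\tfrac12\partial_a^2B+\eta H'_a+\zeta B.\end{aligned}\tag{11}$$

*Recovering $\Psi$.* Fix $i,j$, and let $a,b$ be active, possibly equal. Each center is a convex combination of the partial averages defining it. When two of these are paired in (9), the brackets in blocks $a,b$ are bounded and all other brackets vanish. Therefore

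$$\langle B,A\rangle=\mu_0,\quad\langle B,H_b\rangle=O(\gamma_b^2),\quad\langle H_a',A\rangle=O(\gamma_a^2),\quad\langle H'_a,H_b\rangle=O(\gamma_a^2+\gamma_b^2).$$

Differentiating the same quadratic identities gives

$$\langle B,\partial_b^2A\rangle=\langle H'_a,\partial_b^2A\rangle=2\gamma_b^2,\qquad\langle\partial_a^2B,A\rangle=\langle\partial_a^2B,H_b\rangle=2\gamma_a^2,\qquad\langle\partial_a^2B,\partial_b^2A\rangle=0.$$

Define $Y_b:=V\dot U_b/\gamma_b$ and $Y_a':=\dot V_a^TU/\gamma_a$. Since $\zeta=\eta R$ and $\gamma_a,\gamma_b\ge R$, these estimates and (11) imply

$$\|Y_b\|^2\le\frac{\langle B,\tilde A_b\rangle}{\gamma_b^2}=1+O(\eta),\qquad\|Y'_a\|^2\le\frac{\langle\tilde B_a,A\rangle}{\gamma_a^2}=1+O(\eta),\tag{12}$$

and

$$\|\dot V_a^T\dot U_b\|\le\langle\tilde B_a,\tilde A_b\rangle^{1/2}=O\big(\zeta(\gamma_a+\gamma_b)\big)=O(\eta\gamma_a\gamma_b).$$

Now differentiate (10) once in $t'_a$ and once in $t_b$. By (11),

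$$\Psi_{ab}\gamma_a\gamma_b=\tfrac12\langle\partial_aB,\partial_bA\rangle=\langle\dot V_a^TU,\,V\dot U_b\rangle+\langle VU,\,\dot V_a^T\dot U_b\rangle.$$

Because $\|VU\|^2=\mu_0=O(1)$, we obtain $\langle Y'_a,Y_b\rangle=\Psi_{ab}+O(\eta)$. Taking $a=b$ and using (12) shows that $\|Y_a-Y'_a\|^2=O(\eta)$. Hence

$$\langle Y_a,Y_b\rangle=\Psi_{ab}+O(\sqrt\eta)\qquad(a,b\text{ active}).\tag{13}$$

*A factorization of the comparison matrix.* Let $\alpha$ be the vector of Lemma 8(ii) for $z=z(i,j)$. It is supported on the active indices. By (13), the matrix $W_{ij}:=\sum_a\alpha_aY_a$ satisfies

$$\|W_{ij}\|^2=f(s(i,j))+O(N^{-13k}).$$

The coefficients $\alpha_{\nu\pm}/\gamma_{\nu\pm}$ depend on $i$ only through $i_\nu$. So we can write

$$W_{ij}=V_i\sum_{\nu=1}^rZ_{j,\nu,i_\nu}$$

with matrices $Z_{j,\nu,h}$, $h\in[N]$, that are independent of $i$. Stack these $rN$ matrices into a block column $\hat Z_j$. Let $\hat V_i$ be the block row with $V_i$ in the positions $(\nu,i_\nu)$ and zero elsewhere. Then

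$$\|W_{ij}\|^2=\langle\hat V_i^T\hat V_i,\ \hat Z_j\hat Z_j^T\rangle,$$

and both factors are positive semidefinite of order at most $rNm$. Fix the last two coordinates of $i$ and $j$ at $1$. Proposition 3 now gives $rNm\ge cN^d$, which proves the theorem. □

*Proof of Theorem 1.* The upper bound is Proposition 1. Let $m=\sigma(P,\epsilon)$. By Proposition 2 and Lemma 1, there is a regular $(m+4,O(\epsilon^{1/(2n-1)}))$-factorization in each dimension at most $n$. Theorem 2 gives $m\ge c(L/\log L)^{1/3}$. If $n\ge308$, apply Theorem 3 with $d-1=\lfloor(n-84)/224\rfloor$. □

## 4 Completely Positive Matrices

### 4.1 Literature review

When $P=\mathbb R^n_+$ and $g=e$, problem (1) is quadratic optimization over the simplex, and $\mathcal C(P)^*$ is the copositive cone. Parrilo [27] and de Klerk and Pasechnik [11] gave hierarchies approximating this dual cone from inside. The error estimates of Bomze and de Klerk [7] yield relaxations of size polynomial in $1/\epsilon$ for fixed $n$.

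For $n\ge5$, no level of Parrilo's hierarchy is exact [13]. More generally, the copositive cone has no finite size [6, Corollary 3.18], and by duality neither does the completely positive cone. Nishijima [26] extended this to symmetric cones of rank at least five.

### 4.2 Application

Theorem 1 applies directly to outer approximations of the completely positive cone, including finite intersections of the semidefinite relaxations in [8]. The same bound holds for inner approximations of the copositive cone.

**Corollary 1.** *Fix $n\ge6$. Suppose a convex set $\mathcal K$ of copositive matrices contains $Q+\epsilon\,ee^T$ for every copositive $Q$ with $\|Q\|\le1$. If $\epsilon$ is sufficiently small, the size of $\mathcal K$ is at least $c\,(L/\log L)^{\kappa_n}$.*

*Proof.* Let $m$ be the size. Lift each $Q+\epsilon\,ee^T$, and apply strong duality to the inequalities $\langle\cdot,X\rangle\ge0$ on $\mathcal K$, as in Proposition 2. This factors $\langle Q,X\rangle+\epsilon\langle ee^T,X\rangle$ on $\mathcal Q\times\mathcal X$ with matrices of order at most $m+1$. One more diagonal entry gives an $(m+2,n\epsilon)$-factorization. Apply Lemma 1 and Theorems 2 and 3. □

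### 4.3 The case $n=5$

Our rank argument needs six dimensions. In dimension five, the theorem of [6] can still be made quantitative by general methods, with a much weaker rate.

**Proposition 4.** *If $n=5$, there is $c>0$ such that $\sigma(P,\epsilon)\ge(\log L)^c$ for all sufficiently small $\epsilon$.*

*Proof.* Let $\delta_m$ be the infimum of those $\delta$ for which some set of size at most $m$ contains $\mathcal X$ and lies within distance $\delta$ of $\mathcal C(\mathbb R^5_+)$. By strong duality, such a set gives an $(m+1,\delta)$-factorization. Conversely, an $(m,\delta)$-factorization gives such a set, namely

$$\{X:\ \exists A\succeq0\text{ with }\langle B(Q),A\rangle=\langle Q,X\rangle+\delta\text{ for all }Q\in\mathcal Q\}.\tag{14}$$

Suppose $\delta_m=0$. Then there are regular factorizations of bounded order with errors tending to zero. Apply a congruence to $A$, and the inverse congruence to $B$, so that the center of $A(\mathcal X)$ is $I$. By Lemma 2 and (2), both factors are then uniformly bounded. A pointwise convergent subnet yields a factorization with error zero. For it, (14) equals $\mathcal C(\mathbb R^5_+)$, contrary to [6]. Hence $\delta_m>0$.

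The admissible values of $\delta$ are defined by a first-order formula with a bounded number of quantifier blocks and $m^{O(1)}$ variables and polynomials, all of bounded degree and with bounded integer coefficients. To see this, express semidefiniteness as $A=YY^T$ and complete positivity by Carathéodory's theorem. Effective quantifier elimination [3, Chapter 14] gives an equivalent quantifier-free formula whose integer coefficients have $2^{m^{O(1)}}$ bits. If $\delta_m$ is finite, it is a nonzero root of one of these polynomials. Thus $\delta_m\ge2^{-2^{m^{O(1)}}}$ for $m\ge2$, and Proposition 2 completes the proof. □

## 5 The Box

### 5.1 Literature review

If $P$ is the homogenization of $[0,1]^{n-1}$ and $g=e_1$, then $\hat{\mathcal C}$ is the set $QPB_{n-1}$ of Burer and Letchford [9]. Anstreicher and Burer [2] gave exact semidefinite descriptions for up to three variables, and [8] gives a separation algorithm for four. Khajavirad [18] obtained exact formulations under sparsity assumptions.

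The set $QPB_{n-1}$ projects onto the boolean quadric polytope [9], so lower bounds for that polytope, such as [20], carry over. The polytope has only $2^{n-1}$ vertices, however, so this route cannot show that the size grows with the accuracy in fixed dimension.

### 5.2 Application

Theorem 1 can be restated in terms of the bit length of the objective.

**Corollary 2.** *Fix $n\ge6$. Consider convex sets $\mathcal R\supseteq QPB_{n-1}$ such that*

$$\inf_{X\in\mathcal R}\langle Q,X\rangle\ge\nu_*(Q)-1$$

*for every symmetric integer matrix $Q$ with entries in $[-2^b,2^b]$. For large integers $b$, the least size of such a set is between $c\,(b/\log b)^{\kappa_n}$ and $Cb^{n-1}$.*

*Proof.* A $(2^{-b}/n)$-relaxation has the required property. Conversely, let $\mathcal R$ have it, and let $\|Q\|\le1$. Rounding entries up and down expresses $2^bQ$ as a convex combination of admissible integer matrices, each within distance $n$ of $2^bQ$. The infimum over $\mathcal R$ is concave in the objective, and $\nu_*$ is Lipschitz. Hence

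$$\inf_{X\in\mathcal R}\langle2^bQ,X\rangle\ge2^b\nu_*(Q)-O(1).$$

So $\mathcal R$ is an $O(2^{-b})$-relaxation, and Theorem 1 applies. □

Each of these programs can be solved exactly in time $3^n\operatorname{poly}(n,b)$. Indeed, among the faces of the box containing a minimizer, one of least dimension is a vertex or has a unique stationary point, so it suffices to solve one linear system per face. Corollary 2 shows, without any complexity assumption, that no semidefinite formulation independent of the objective has a comparable size $\varphi(n)\,b^{O(1)}$.

## 6 Future Directions

The main remaining case is $n=5$, the dimension in which the separation algorithms of [8] apply. There our bounds are a power of $\log L$ and $O(L^4)$. We do not know whether size polynomial in $\log\log(1/\epsilon)$ is possible. If it is, then dimensions at most four, dimension five, and dimensions at least six form three distinct regimes.

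It would also be useful to find the exact exponent for $n=6$, and the asymptotic ratio of the exponent to $n$. Much of the loss in $\kappa_n$ comes from the fourteen coordinates per block used for averaging, so a more economical way to differentiate a factorization would improve the lower bound directly.
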